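# Can Entanglement Tell Whether Data Suits a Locally Connected Neural Network? Optimal Limits from Isospectral Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexander, De La Vega, Razin and Cohen gave a necessary condition and a sufficient condition, both based on quantum entanglement, for a locally connected neural network to fit a data distribution. We show that no measure of bipartite entanglement closes the gap between such conditions, even if it is evaluated under every partition of the $N$ features. We construct two data tensors with exactly the same singular values under all partitions. A network fits the first with relative squared error at most $1/(2N-3)$, while every network of the same width has error arbitrarily close to $1$ on the second. The factor $2N-3$ is optimal. For binary features and width $R$, we obtain a factor of order $N/\log R$, which is also optimal, and the required widths can differ by a factor exponential in $N$. For features of large dimension, width $N$ can suffice for one tensor while the other needs exponential width. Finally, the singular values can be uninformative about the achievable classification error and about which arrangement of features is good.

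## 1 Introduction

Deciding whether a dataset suits an architecture is a basic problem in the theory of deep learning. Alexander et al. [1] approached it through a locally connected neural network that is equivalent to a tree tensor network. Under their objective, learning reduces to fitting a *data tensor* whose axes are the $N$ features. They proved that an accurate fit at width $R$ forces the entanglement entropy under certain *canonical partitions* of the axes to be roughly at most $\ln R$. They also proved that entropy at most $\epsilon\ln(R)/(2N-3)$ guarantees relative squared error $\epsilon$.

These conditions are far apart, and there are two natural ways to try to bring them together. One can replace entropy by a finer function of the singular values. One can also examine more partitions, since only $2N-3$ out of exponentially many are canonical.

We determine how much the two improvements can achieve together. Call two tensors *isospectral* if they have the same singular values under every partition of their axes. Every measure of bipartite entanglement agrees on such tensors. We construct isospectral pairs $\mathcal A,\mathcal B$ with the following relative squared errors, where $\eta,\delta>0$ are arbitrarily small constants.

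| Feature dimension | Error on $\mathcal A$ | Error on $\mathcal B$ |
|---|---|---|
| Large (Theorem 1) | $\le 1/(2N-3)$ at width $R$ | $\ge1-\eta$ at width $R$ |
| Two (Theorem 2) | $O(\log(R)/N)$ at width $R$ | $1-O(\log(R)/N)$ at width $R$ |
| Two (Theorem 2) | $\le\delta$ at width $R=2^{\Theta(\delta N)}$ | $\ge1-\delta$ at width $\Omega_\delta(R^{3/2})$ |
| Large (Theorem 3) | $\le\delta$ at width $N$ | $\ge1-2\delta$ at width $\delta2^{\delta N/2}$ |

The first row matches an upper bound exactly, and the second matches one up to a constant factor.

The constructions share one idea. Singular values reveal how much of a tensor is too complex to pass through each edge of the network. They do not reveal whether the same part is responsible at different edges. If it is, the network discards that part once. If the parts are disjoint, the network can lose everything. The difficulty is to hide this distinction from all partitions simultaneously.

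Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 contains the main results, on fitting tensors. Sections 5 and 6 treat prediction and feature arrangement, and Section 7 concludes. Full proofs are in Appendix A.

## 2 Related Work

The error of the best tree tensor network approximation lies between the largest single-edge truncation error and the sum of these errors [2, 3]. Barthel [4] gives a recent treatment, extending bounds for matrix product states [5]. States in which the errors accumulate are used in property testing [6, 7], and Fahrbach and Ghadiri [8] showed that specific truncation algorithms attain their worst-case ratios in the Tucker format. None of this excludes a better estimate of the error from the singular values.

The closest negative result is due to Schuch et al. [9]. They exhibit approximable and inapproximable states whose entropies scale alike, and raise the possibility of more refined criteria. Their examples can be distinguished by their singular values. Likewise, [1, Appendix A] shows that a sufficient entropy threshold must vanish with the error, and notes that information on trailing singular values avoids this obstacle. Inequivalent tensors with equal singular values are well known [10, 11]. To our knowledge, they have not been used to separate tensor network approximation errors.

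Baba and Owhadi [12] show that selecting a good tree requires the singular values of exponentially many partitions, and is NP-hard when all are available. Their instances can be solved from the singular values given unlimited computation, whereas those of Section 6 cannot. Like them, we use variables copied between axes and modifications visible under a single partition.

Our binary construction uses intersecting codes [13], through the property that underlies their role in oblivious transfer [14], together with Shamir's secret sharing [15]. The counting argument in Section 5 follows [16].

## 3 Preliminaries

**Notation.** Throughout, $N\ge4$ is a power of two, $[N]=\{1,\dots,N\}$, $\log$ has base two, and $\|\cdot\|$ is the Frobenius norm. We write $\mathbf e_x$ for the tensor with a one at index $x$ and zeros elsewhere. For $K\subseteq[N]$, the matrix $[\![\mathcal A;K]\!]$ arranges $\mathcal A$ with rows indexed by the axes in $K$ and columns by those in $K^c$. A matrix is *flat* if its nonzero singular values are equal.

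### 3.1 The Locally Connected Tensor Network

The *canonical sets* are the dyadic intervals $\{2^l(j-1)+1,\dots,2^lj\}\subseteq[N]$. They induce $2N-3$ distinct nontrivial unordered partitions $\{K,K^c\}$, the *canonical partitions*.

The network of [1] is a perfect binary tree with $N$ leaves and inner axes of length $R$, its *width*. It generates exactly the set
$$\mathbb T_R=\{\mathcal W:\ \operatorname{rank}[\![\mathcal W;K]\!]\le R\text{ for every canonical set }K\}$$
(see [1, 2]). For $\mathcal A\ne0$ define
$$\operatorname{Err}_R(\mathcal A)=\min_{\mathcal W\in\mathbb T_R}\frac{\|\mathcal A-\mathcal W\|^2}{\|\mathcal A\|^2},\qquad \tau_R(\mathcal A;K)=\sum_{i>R}\frac{\sigma_i([\![\mathcal A;K]\!])^2}{\|\mathcal A\|^2},$$
with singular values in decreasing order. The following bounds are standard [2, 3; see also 4, Eq. (1)]. The maximum and sum range over the $2N-3$ canonical partitions:
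$$\max_K\tau_R(\mathcal A;K)\le\operatorname{Err}_R(\mathcal A)\le\sum_K\tau_R(\mathcal A;K).\tag{1}$$

### 3.2 Conditions Based on Entanglement

The entanglement $QE(\mathcal A;K)$ is the entropy of the normalized squared singular values of $[\![\mathcal A;K]\!]$. We allow conditions that use much more information.

**Definition 1.** Tensors $\mathcal A,\mathcal B$ of the same shape are *isospectral* if $[\![\mathcal A;K]\!]$ and $[\![\mathcal B;K]\!]$ have the same singular values, with multiplicities, for every $K\subseteq[N]$. A *spectral condition* is a property of tensors on which isospectral tensors always agree.

Suppose an isospectral pair satisfies $\operatorname{Err}_R(\mathcal A)\le\epsilon$ and $\operatorname{Err}_{R'}(\mathcal B)>\epsilon'$. Then no spectral condition is both necessary for error $\epsilon$ at width $R$ and sufficient for error $\epsilon'$ at width $R'$.

## 4 No Spectral Condition Is Necessary and Sufficient for Fitting a Tensor

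We first identify the unavoidable gap in error (Section 4.1). We then treat binary features (Section 4.2) and ask whether extra width removes the gap (Section 4.3).

### 4.1 The Optimal Gap in Error

Equation (1) limits how different isospectral tensors can be.

**Proposition 1.** *Let $\mathcal A,\mathcal B$ be nonzero isospectral tensors with axes of length $D\ge2$, and let $R\ge2$. Then*
$$\operatorname{Err}_R(\mathcal B)\le\min\Big\{2N-3,\ \frac{2N}{\log_DR}\Big\}\cdot\operatorname{Err}_R(\mathcal A).$$

*Proof.* For canonical $K$, Equation (1) gives $\tau_R(\mathcal B;K)=\tau_R(\mathcal A;K)\le\operatorname{Err}_R(\mathcal A)$. The left side vanishes unless $|K|>\log_DR$, and fewer than $2N/\log_DR$ canonical sets are that large. Apply the upper bound in (1) to $\mathcal B$. ∎

This argument uses a single number from each canonical partition. In the worst case, all remaining singular values add nothing.

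**Theorem 1.** *For every $N$ and $\eta>0$, there are a width $R$ and isospectral tensors $\mathcal A,\mathcal B$ of order $N$ such that*
$$\operatorname{Err}_R(\mathcal A)\le\frac1{2N-3},\qquad\operatorname{Err}_R(\mathcal B)\ge1-\eta.$$

*Proof sketch (proof in Appendix A.2).* Each canonical partition is given a sign pattern that raises the rank under that partition and is invisible under all others. Both tensors consist of $2N-3$ slices. In $\mathcal A$, one slice receives all the patterns. In $\mathcal B$, each slice receives one. ∎

The proof applies to any tree whose edges induce $m\ge2$ distinct nontrivial partitions, and gives the factor $m$. The optimal factor is therefore $N-1$ for matrix product states and $N$ for the Tucker format.

### 4.2 Binary Features

Theorem 1 uses axes that are longer than the width. With binary axes, moving one feature across a partition changes the rank by at most a factor of two. A large change in rank therefore cannot be confined to one partition. Nevertheless, Proposition 1 remains tight up to a constant.

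**Theorem 2.** *Let $n\ge4$ and $k\ge\log n$ be powers of two, and let $N=32nk$. There are isospectral tensors $\mathcal A,\mathcal B\in(\mathbb R^2)^{\otimes N}$ such that*
$$\operatorname{Err}_{n4^k}(\mathcal A)\le\frac1n,\qquad\operatorname{Err}_{R'}(\mathcal B)\ge1-\frac{R'}{8^k}\quad\text{for every }R'.$$

*Proof sketch (proof in Appendix A.3).* The features form $n$ blocks. Each block holds a private string and a share of a secret that any two shares reveal. Its sign pattern couples the private string to the secret. An intersecting code ensures that, however a block is divided, one side can decode it. Consequently, each partition sees at most one sign pattern, and cannot detect whether different patterns lie in the same slice. ∎

Put $R=n4^k$ and suppose $k\ge2\log n$. Then $\operatorname{Err}_R(\mathcal B)\ge1-1/n$. Since $\log R\ge2k$,
$$\frac{\operatorname{Err}_R(\mathcal B)}{\operatorname{Err}_R(\mathcal A)}\ge n-1\ge\frac{3N}{64\log R},$$
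while Proposition 1 bounds this ratio by $2N/\log R$. The widths covered range from polynomial to exponential in $N$.

For fixed $n$, any fit of $\mathcal B$ with error at most $1-1/n$ needs width at least $8^k/n=\Omega(R^{3/2})$. This exceeds $R$ by a factor exponential in $N$.

### 4.3 Extra Width Does Not Close the Gap

One might settle for a spectral condition that distinguishes polynomial width from exponential width. Without a bound on the feature dimension, this too is impossible.

**Theorem 3.** *Let $N=2n$ and $\Delta\in\mathbb N$. There are isospectral tensors $\mathcal A,\mathcal B$ of order $N$, with axes of length $(n+\Delta)2^{\Delta+1}$, such that*
$$\operatorname{Err}_N(\mathcal A)\le\frac\Delta{n+\Delta},\qquad\operatorname{Err}_{R'}(\mathcal B)\ge\frac n{n+\Delta}\Big(1-\frac{R'}{2^{\Delta+1}}\Big)\quad\text{for every }R'.$$

*Proof sketch (proof in Appendix A.4).* Both tensors are direct sums of $n+\Delta$ tensors with flat matricizations. Group the axes in pairs, and consider a partition that splits $t$ pairs. Apart from common terms, the logarithms of the ranks are $\{1,\dots,t\}\cup\{t+1,\dots,t+\Delta\}$ for $\mathcal A$, and $\{\Delta+1,\dots,\Delta+t\}\cup\{1,\dots,\Delta\}$ for $\mathcal B$. These sets coincide for every $t$. ∎

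Taking $\Delta=\lfloor\delta n\rfloor$ gives the last row of the table in Section 1. Taking $\Delta=C\log N$ excludes any fixed polynomial increase in width, with axes of polynomial length. If only canonical partitions are examined, as in [1], a superpolynomial gap occurs even for binary features.

**Corollary 1.** *For every $\delta\in(0,1/2)$, there are arbitrarily large $N$ and $\mathcal A,\mathcal B\in(\mathbb R^2)^{\otimes N}$, with equal singular values under all canonical partitions, such that $\operatorname{Err}_N(\mathcal A)\le\delta$ and $\operatorname{Err}_{R'}(\mathcal B)\ge1-2\delta$ for all $R'\le\delta2^{\sqrt{\delta N}/4}$.*

*Proof sketch (proof in Appendix A.5).* Align the bases of corresponding axes in Theorem 3, and divide each axis into binary axes. ∎

## 5 No Spectral Condition Is Necessary and Sufficient for Accurate Prediction

In [1], an instance consists of vectors $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$ of norm at most one and has a label $y\in\{\pm1\}$. The network predicts $\operatorname{sign}\langle\otimes_i\mathbf x^{(i)},\mathcal W\rangle$. The population data tensor and the suboptimality in achievable accuracy are
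$$\mathcal D=\mathbb E\big[y\cdot\otimes_i\mathbf x^{(i)}\big],\qquad\operatorname{SubOpt}=\min_{0\ne\mathcal W\in\mathbb T_R}\Big\|\frac{\mathcal W}{\|\mathcal W\|}-\frac{\mathcal D}{\|\mathcal D\|}\Big\|.$$

### 5.1 Suboptimality in Achievable Accuracy

Since $\mathbb T_R$ is closed under scaling, $\operatorname{SubOpt}^2=2-2\sqrt{1-\operatorname{Err}_R(\mathcal D)}$. Moreover, every nonzero tensor $\mathcal A$ is proportional to a data tensor: draw an index $x$ with probability proportional to $|\mathcal A_x|$, encode its coordinates as one-hot vectors, and use the label $\operatorname{sign}\mathcal A_x$. In Theorems 1 and 2, the entries of $\mathcal A$ and $\mathcal B$ differ only in sign. Theorem 2 thus yields the following.

**Corollary 2.** *For $n,k,N$ as in Theorem 2, there are two deterministic labelings of one distribution over $N$ binary features whose data tensors are isospectral. The first has $\operatorname{SubOpt}^2\le2/n$ at width $n4^k$. The second has $\operatorname{SubOpt}^2\ge2-2\sqrt{R'/8^k}$ at every width $R'$.*

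### 5.2 Classification Error

For the probability of misclassification, not even an analogue of Proposition 1 holds.

**Theorem 4.** *For all sufficiently large $N$, there is a distribution over $N$ binary features, encoded as one-hot vectors, with the following properties.*

1. *All deterministic labelings have isospectral data tensors, with entanglement at most $2^{-N/8}$ under every partition.*
2. *One labeling is classified without error at width one.*
3. *On another labeling, every network of width at most $2^{N/25}$, under every arrangement of features, errs with probability at least $\frac12-2^{1-N/50}$.*

*Proof sketch (proof in Appendix A.6).* The inputs lie in an intersecting code, so one side of any partition determines the input. Changing labels then only flips signs of rows or of columns. A constant labeling is easy and a random one is hard. An atom of small probability dominates the data tensor and keeps its entanglement low. ∎

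This is consistent with the theorems of [1], which concern $\operatorname{SubOpt}$. It shows that their sufficient condition does not by itself imply low classification error.

## 6 Entanglement Does Not Identify a Good Arrangement of Features

Alexander et al. propose permuting features to lower the entanglement under canonical partitions. Their implementation is greedy and uses correlations between features in place of entanglement. The next result applies to that implementation, and also to an exhaustive search using exact population entanglements.

**Theorem 5.** *Let $c\ge4$ be a power of two, let $N\ge2c$, and let $\eta\in(0,1)$. There are a width $R$ and a finite family of data distributions, with a common input distribution and isospectral data tensors, such that:*

1. *each member has an arrangement of features under which $\operatorname{Err}_R(\mathcal D)\le c/N$;*
2. *under any fixed arrangement, the average of $\operatorname{Err}_R(\mathcal D)$ over the family is at least $(1-\eta)\big(1-2/\binom c{c/2}\big)$.*

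*Proof sketch (proof in Appendix A.7).* Features form strongly coupled groups of size $c$, and an arrangement must choose how to halve each group. Every choice damages one slice. Hidden correct choices all damage the same slice, whereas wrong choices in different groups damage different slices. ∎

A rule that sees only the input distribution and the singular values of the data tensor receives identical information on all members. For $c=8$ and small $\eta$, any such rule, even a randomized one, has expected error above $0.97$ on some member. The best arrangement for that member has error at most $8/N$.

## 7 Conclusion

### 7.1 Summary

In the worst case, the singular values under all partitions determine the squared error of a locally connected tensor network only up to a factor of $2N-3$. For binary features the factor is of order $N/\log R$, at the widths covered by Theorem 2. The truncation errors under canonical partitions already achieve both factors.

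### 7.2 Limitations and Future Work

**Width for binary features.** When all partitions are examined, our binary example separates $R$ from about $R^{3/2}$. We do not know whether polynomial and superpolynomial widths can be separated in this case.

**Natural data.** The examples are designed for the worst case, and their population data tensors have exponentially small norm. They do not conflict with the empirical correlations reported in [1].

### 7.3 Outlook

A sharper characterization must restrict the data or use information beyond bipartite entanglement. Our examples point to one missing quantity: the overlap between the parts of the tensor that different edges discard.

## Appendix A: Deferred Proofs

### A.1 Useful Lemmas

A *flagged family* consists of a finite abelian group $F$ of flags, a finite set $Z$, an injective map $x:F\times Z\to\Sigma_1\times\dots\times\Sigma_N$ into a product of finite alphabets, and sign patterns $\chi_1,\dots,\chi_m:Z\to\{\pm1\}$. Each assignment $a:[m]\to F$ defines a tensor and its *slices*:
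$$\mathcal T_a=\sum_{f\in F}\mathcal T_{a,f},\qquad\mathcal T_{a,f}=\sum_{z\in Z}\Big(\prod_{b:\,a(b)=f}\chi_b(z)\Big)\mathbf e_{x(f,z)}.$$
The slices have disjoint supports and equal norms. When convenient, we label the flags $1,\dots,|F|$. A set $K$ *determines* a function of $(f,z)$ if that function can be computed from the restriction $x_K(f,z)$.

**Lemma 1.** *All tensors $\mathcal T_a$ of a flagged family are isospectral if the following hold.*

- **(C1)** *For each $g\in F$, there are permutations $\pi_i$ of $\Sigma_i$ with $x_i(f+g,z)=\pi_i(x_i(f,z))$ for all $i,f,z$.*
- **(C2)** *For each $K\subseteq[N]$, there is $b_0\in[m]$ such that, for every $b\ne b_0$, one of $K,K^c$ determines the pair $(f,\chi_b(z))$.*

*Proof.* Let $\xi_{b,g}(f,z)$ equal $\chi_b(z)$ if $f=g$, and $1$ otherwise. The entry of $\mathcal T_a$ at $x(f,z)$ is $\prod_b\xi_{b,a(b)}(f,z)$.

Fix $K$. By (C2), each factor with $b\ne b_0$ is a function of the row alone or of the column alone. It can be removed by flipping signs of rows or columns. Hence $[\![\mathcal T_a;K]\!]$ has the singular values of $[\![\mathcal U_{a(b_0)};K]\!]$, where
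$$\mathcal U_g=\sum_{f,z}\xi_{b_0,g}(f,z)\,\mathbf e_{x(f,z)}.$$
The permutations in (C1) take $\mathcal U_0$ to $\mathcal U_g$, and only permute rows and columns. So the singular values do not depend on $a$. ∎

**Lemma 2.** *Let $\mathcal B=\sum_{f\in F}\mathcal B_f$, where the $\mathcal B_f$ have equal nonzero norms and are supported in pairwise disjoint sets of entries $X_f$. Let $G\subseteq F$. Suppose each $f\in G$ has a canonical set $K_f$ such that $X_f$ is a submatrix (a set of rows times a set of columns) under $K_f$, and $[\![\mathcal B_f;K_f]\!]$ is flat of rank at least $\rho$. Then*
$$\operatorname{Err}_R(\mathcal B)\ge\frac{|G|}{|F|}\Big(1-\frac R\rho\Big).$$

*Proof.* Let $\mathcal W\in\mathbb T_R$ and $f\in G$. The submatrix $X_f$ of $[\![\mathcal W;K_f]\!]$ has rank at most $R$. By the Eckart–Young theorem, the entries in $X_f$ contribute at least $(1-R/\rho)\|\mathcal B_f\|^2$ to $\|\mathcal B-\mathcal W\|^2$. Sum over $f\in G$. ∎

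Theorems 1 and 5 use the following *copy family*. Let $P_1,\dots,P_m\subset[N]$ induce distinct nontrivial partitions. Let $S_1,\dots,S_p$ be further nonempty subsets, possibly repeated, with $p\ge0$. Put $q=2^k$ and $F=\mathbb Z_n$. An element $z\in Z$ consists of variables $u_b,v_b$ for $b\in[m]$ and $r_j$ for $j\in[p]$, each ranging freely over $\mathbb F_2^k$. Feature $x_i$ lists:

- the flag $f$;
- each $u_b$ with $i\in P_b$, and each $v_b$ with $i\notin P_b$;
- each $r_j$ with $i\in S_j$.

The sign patterns are $\chi_b=(-1)^{u_b\cdot v_b}$. Let $s(K)$ count the variables, other than the flag, that are listed both in $K$ and in $K^c$.

**Lemma 3.** *The tensors $\mathcal T_a$ of a copy family are isospectral. Every $[\![\mathcal T_{a,f};K]\!]$ is flat. Its rank is $q^{s(K)+1}$ if $K\in\{P_b,P_b^c\}$ for some $b$ with $a(b)=f$, and $q^{s(K)}$ otherwise.*

*Proof.* Condition (C1) holds by shifting the flag in each feature. If $K\notin\{P_b,P_b^c\}$, then one of $K,K^c$ meets both $P_b$ and $P_b^c$, and so determines $f,u_b,v_b$. The partitions are distinct, so (C2) follows and Lemma 1 applies.

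In a slice, remove every pattern $\chi_b$ with $K\notin\{P_b,P_b^c\}$ by sign flips, and delete zero rows and columns. What remains is a Kronecker product. Each variable listed on both sides contributes a $q\times q$ identity. In the first case of the lemma, $u_b$ and $v_b$ together contribute the $q\times q$ Hadamard matrix $((-1)^{u\cdot v})_{u,v}$. Every other variable contributes an all-ones row or column. All these factors are flat, and their ranks multiply. ∎

When applying Lemma 2 to a copy family, we let $X_f$ be the set of indices in which every feature lists the flag $f$. This is a submatrix under every partition.

The last lemma is the standard existence result for intersecting codes; see [13, 14].

**Lemma 4.** *If $h\ge1$ and $\ell\ge5h$, there is a linear map $C:\mathbb F_2^h\to\mathbb F_2^\ell$ such that, for every $S\subseteq[\ell]$, at least one of $w\mapsto C(w)_S$ and $w\mapsto C(w)_{[\ell]\setminus S}$ is injective.*

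*Proof.* Choose $C$ uniformly. For nonzero $w,w'$, possibly equal, each coordinate equals one in both $C(w)$ and $C(w')$ with probability at least $1/4$, independently across coordinates. Since $4^h(3/4)^{5h}<1$, there is a $C$ for which the supports of all such pairs intersect. If both restrictions had nontrivial kernels, nonzero vectors from the two kernels would give codewords with disjoint supports. ∎

### A.2 Proof of Theorem 1

Use the copy family in which $P_1,\dots,P_m$ are canonical sets representing the $m=2N-3$ canonical partitions, with $n=m$ and $p=0$.

Let $b\ne b'$. Of the four intersections of $P_b,P_b^c$ with $P_{b'},P_{b'}^c$, at least one is empty, because canonical sets are nested or disjoint. At most one is empty, because the partitions are distinct and nontrivial. Thus exactly one of $u_{b'},v_{b'}$ is listed on both sides of $P_b$. Neither $u_b$ nor $v_b$ is, so $s(P_b)=m-1$.

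Let $\mathcal A=\mathcal T_a$ for $a\equiv1$, and let $\mathcal B=\mathcal T_a$ for $a(b)=b$. They are isospectral by Lemma 3. Put $R=(m-1)q^{m-1}$.

Each slice of $\mathcal A$ with $f\ne1$ has rank $q^{m-1}$ under every canonical partition. The sum of these slices lies in $\mathbb T_R$, so $\operatorname{Err}_R(\mathcal A)\le1/m$.

Slice $b$ of $\mathcal B$ is flat of rank $q^m$ under $P_b$. Lemma 2 gives $\operatorname{Err}_R(\mathcal B)\ge1-(m-1)/q$. Choose $q\ge m/\eta$. ∎

### A.3 Proof of Theorem 2

**Construction.** Identify the field $\mathbb F=\mathbb F_{2^k}$ with $\mathbb F_2^k$ through a basis. Choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$, and let $F=\mathbb F_2^{\log n}$. An element of $Z$ is a tuple
$$z=(t,v,u_1,\dots,u_n,r_1,\dots,r_{n/2})$$
of arbitrary elements of $\mathbb F$. Define shares, messages and sign patterns by
$$s_b=t+\alpha_bv,\qquad w_b=(f,u_b,s_b),\qquad\chi_b(z)=(-1)^{u_b\cdot v},$$
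where $\cdot$ is the dot product over $\mathbb F_2$. Any two shares determine $t$ and $v$.

Each message has $h=2k+\log n\le3k$ bits, so Lemma 4 supplies a code $C:\mathbb F_2^h\to\mathbb F_2^{16k}$. Divide $[N]$ into consecutive blocks $K_1,\dots,K_n$ of size $32k$. Let $I_b$ and $J_b$ be the first and second halves of $K_b$. The string $x(f,z)\in\{0,1\}^N$ holds $C(w_b)$ on $I_b$, and holds $r_{\lceil b/2\rceil}$ followed by zeros on $J_b$. This map is injective.

Let $\mathcal A=\mathcal T_a$ for $a\equiv1$, and let $\mathcal B=\mathcal T_a$ for $a(b)=b$.

**The tensors are isospectral.** Adding $g$ to the flag adds the fixed string $C(g,0,0)$ on each $I_b$. This gives (C1).

For (C2), say that a set of features *owns* block $b$ if it determines $w_b$. Given $K$, Lemma 4 shows that each block is owned by $K$ or by $K^c$. There are two cases.

- If both sides own at least two blocks, both determine $v$. For every $b$, an owner of block $b$ then determines $(f,\chi_b)$.
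- Otherwise one side owns at most one block, so the other side owns every block except possibly some $b_0$. As $n-1\ge2$, that side determines $v$, and hence $(f,\chi_b)$ for all $b\ne b_0$.

Lemma 1 now applies.

**Upper bound for $\mathcal A$.** Let $\mathcal W=\sum_{f\ne1}\sum_z\mathbf e_{x(f,z)}$, so that $\|\mathcal A-\mathcal W\|^2=\|\mathcal A\|^2/n$. We check that $\operatorname{rank}[\![\mathcal W;K]\!]\le n4^k$ for each canonical set $K$.

- If $K\subseteq I_b$, there are at most $2^h=n4^k$ nonzero rows.
- If $K\subseteq J_b$, there are at most $2^k$ nonzero rows.
- If $K=K_b$, fix $(f,s_b,r_{\lceil b/2\rceil})$ in one of at most $n4^k$ ways, and substitute $t=s_b-\alpha_bv$. Then $x_K$ depends only on $u_b$, while $x_{K^c}$ does not depend on $u_b$. The corresponding terms sum to a matrix of rank one.
- Otherwise $K$ is a union of pairs $K_{2j-1}\cup K_{2j}$. Fix $(f,t,v)$ in one of at most $n4^k$ ways. Each remaining variable affects only one side, so the corresponding terms again sum to a matrix of rank one.

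Thus $\operatorname{Err}_{n4^k}(\mathcal A)\le1/n$.

**Lower bound for $\mathcal B$.** Consider slice $b$ under $K_b$. Its nonzero rows are indexed by the triples $(u,s,r)\in\mathbb F^3$ held in $K_b$. The complement contains the sibling block and at least two shares. Its nonzero columns are therefore indexed by the tuples $(t,v,(u_{b'})_{b'\ne b},(r_j)_j)$. The entries are
$$(-1)^{u\cdot v}\,\mathbf 1[s=t+\alpha_bv]\,\mathbf 1[r=r_{\lceil b/2\rceil}].$$

All these rows have the same norm. Rows with different $(s,r)$ have disjoint supports. Rows with equal $(s,r)$ share a support on which every $v$ occurs equally often, so they are orthogonal when their values of $u$ differ. The matrix is therefore flat of rank $8^k$.

Let $X_f$ consist of the strings that hold a codeword with flag $f$ on each of $I_1,\dots,I_n$. These sets are disjoint, and each is a submatrix under every $K_b$. Lemma 2 gives $\operatorname{Err}_{R'}(\mathcal B)\ge1-R'/8^k$. ∎

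### A.4 Proof of Theorem 3

For nonempty $S\subseteq[N]$, let $\mathcal G_q(S)=q^{-1/2}\sum_{u=1}^q\bigotimes_{i\in S}\mathbf e_u$, with the axes outside $S$ of length one. Its matricization under $K$ is flat. The rank is $q$ if $K$ *splits* $S$, meaning that both $K$ and $K^c$ meet $S$, and is one otherwise. Set
$$\mathcal E_b=\mathcal G_2(\{2b-1,2b\}),\qquad\mathcal H_b=\mathcal G_{2^{\Delta+1}}(\{2b-1,2b\}),\qquad\mathcal Y_j=\mathcal G_{2^j}([N]).$$

Juxtaposition denotes the Kronecker product taken axis by axis. For $b\in[n]$ and $j\in[\Delta]$, define
$$\begin{aligned}\mathcal A_b&=\mathcal E_1\cdots\mathcal E_{b-1}\mathcal E_b,&\qquad\mathcal A_{n+j}&=\mathcal Y_j\,\mathcal E_1\cdots\mathcal E_n,\\ \mathcal B_b&=\mathcal E_1\cdots\mathcal E_{b-1}\mathcal H_b,&\mathcal B_{n+j}&=\mathcal Y_j.\end{aligned}$$
Each of these tensors has unit norm, flat matricizations, and axes of length at most $2^{\Delta+1}$. Pad the axes with zeros to that length. Let $\mathcal A$ and $\mathcal B$ be the direct sums of their $n+\Delta$ components, so that different components use disjoint indices on every axis.

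The norms of $\mathcal A$ and $\mathcal B$ agree, which handles the trivial partition. For nontrivial $K$, both matricizations are block diagonal with flat blocks of unit norm. It suffices to compare the multisets of logarithms of the block ranks. Suppose $K$ splits the pairs numbered $b_1<\dots<b_t$.

| Component | Log-rank in $\mathcal A$ | Log-rank in $\mathcal B$ |
|---|---|---|
| $b\in[n]\setminus\{b_1,\dots,b_t\}$ | $\#\{i:b_i<b\}$ | $\#\{i:b_i<b\}$ |
| $b_i$, for $i\in[t]$ | $i$ | $\Delta+i$ |
| $n+j$, for $j\in[\Delta]$ | $t+j$ | $j$ |

In both columns, the last two rows together list each of $1,\dots,t+\Delta$ once. The tensors are therefore isospectral.

A canonical set splits at most one pair. The first $n$ components of $\mathcal A$ thus sum to an element of $\mathbb T_{2n}$, giving $\operatorname{Err}_N(\mathcal A)\le\Delta/(n+\Delta)$.

For $b\in[n]$, the matrix $[\![\mathcal B_b;\{2b\}]\!]$ is flat of rank $2^{\Delta+1}$. Apply Lemma 2 with $G=[n]$ and with the diagonal blocks as the sets $X_f$. ∎

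### A.5 Proof of Corollary 1

Take the order-$2n$ tensors of Theorem 3 with $\Delta=\lfloor\delta n\rfloor$. For large $n$, their axes have length at most $2^{2\Delta}$. Pad them to length $2^\ell$, where $\ell\in[2\Delta,4\Delta)$ is a power of two.

For each axis $i$, the Gram matrices $[\![\mathcal A;\{i\}]\!][\![\mathcal A;\{i\}]\!]^\top$ and $[\![\mathcal B;\{i\}]\!][\![\mathcal B;\{i\}]\!]^\top$ have equal eigenvalues. Apply an orthogonal map to axis $i$ of $\mathcal B$ to make them equal. This preserves all singular values, the approximation errors, and the Gram matrices of the other axes.

Replace each axis by $\ell$ consecutive binary axes. The new order is $N=2n\ell\le8n\Delta\le16\Delta^2/\delta$, so $\Delta\ge\sqrt{\delta N}/4$. A new canonical set either corresponds to an old one or lies inside one old axis. In the latter case, its Gram matrix is a partial trace of that axis's Gram matrix. The singular values therefore agree under all new canonical partitions.

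The approximant to $\mathcal A$ uses at most $2n$ indices on each old axis. It thus has at most $2n\le N$ nonzero rows under any subset of such an axis, and $\operatorname{Err}_N(\mathcal A)\le\delta$. Dividing axes only adds rank constraints, so $\operatorname{Err}_{R'}(\mathcal B)\ge(1-\delta)^2\ge1-2\delta$ for all $R'\le\delta2^\Delta$. ∎

### A.6 Proof of Theorem 4

Let $\Omega\subset\{0,1\}^N$ be the image of the code in Lemma 4 with $h=\lfloor N/5\rfloor$ and $\ell=N$. Put $M=|\Omega|\ge2^{N/5-1}$ and $\lambda=2^{-N/50}$. The input distribution $\mu$ returns the zero string with probability $\lambda$, and otherwise returns a uniform element of $\Omega$. A labeling $y$ has data tensor
$$\mathcal D_y=\sum_{x\in\Omega}\mu(x)y(x)\mathbf e_x.$$

**Item 1.** For every $K$, one of $x_K,x_{K^c}$ determines $x\in\Omega$. The factor $y(x)$ can therefore be removed by sign flips of rows or columns, and all $\mathcal D_y$ are isospectral.

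The entry at zero has magnitude at least $\lambda$, and the squares of the other entries sum to at most $1/M$. Hence
$$\tau_1(\mathcal D_y;K)\le\theta:=\frac1{M\lambda^2}\le2^{1-4N/25}.$$
There are at most $2^N$ singular values. With $H$ the binary entropy, for large $N$ this gives
$$QE(\mathcal D_y;K)\le H(\theta)+\theta N\ln2\le2^{-N/8}.$$

**Item 2.** The all-ones tensor has width one and classifies $y\equiv1$ correctly.

**Item 3.** We use Warren's bound [17] in the following form [18]: $M$ real polynomials of degree at most $d$ in $p\le M$ variables attain at most $(8edM/p)^p$ sign patterns in $\{-1,0,1\}^M$.

It suffices to consider width $R=\lfloor2^{N/25}\rfloor$. On a fixed input, the network's output is a polynomial of degree at most $2N$ in at most $p=2NR^3$ parameters, and $p\le M$ for large $N$. Over all $N!$ arrangements, the number of prediction patterns on $\Omega$ is at most
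$$N!\,(16eNM)^p=\exp\big(O(N^22^{3N/25})\big).$$

Choose the labels on $\Omega$ independently and uniformly. By Hoeffding's inequality, a fixed pattern errs on less than a fraction $\frac12-\lambda$ of $\Omega$ with probability at most
$$\exp(-2\lambda^2M)\le\exp(-2^{4N/25}).$$
For large $N$, a union bound gives a labeling on which every pattern errs on at least that fraction. Under $\mu$, the error is at least $(1-\lambda)(\frac12-\lambda)\ge\frac12-2\lambda$. ∎

### A.7 Proof of Theorem 5

**Construction.** Divide the features into $n=N/c$ groups $G_1,\dots,G_n$ of size $c$. Use the copy family with $n$ flags, in which $P_1,\dots,P_m$ are all subsets of size $c/2$ contained in a group. They induce distinct partitions because $N\ge2c$. The sets $S_j$ are the pairs of features within a group, each repeated $w=2m+1$ times. Then
$$s(K)=s_0(K)+w\,\kappa(K),\qquad\kappa(K)=\sum_j|K\cap G_j|\,\big(c-|K\cap G_j|\big),$$
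where $0\le s_0(K)\le2m$ counts the shared variables among the $u_b$ and $v_b$.

By symmetry, all $s(P_b)$ have a common value $s^*$, and $\kappa(P_b)=c^2/4$. Since $w>2m$,
$$\kappa(K)<c^2/4\ \Rightarrow\ s(K)<s^*,\qquad\kappa(K)>c^2/4\ \Rightarrow\ s(K)>s^*.\tag{2}$$
Choose $q\ge n/\eta$ and set $R=nq^{s^*}$.

A *splitting* $\sigma=(\sigma_1,\dots,\sigma_n)$ chooses an unordered division of each group into equal halves. For $P_b\subset G_j$, put $a_\sigma(b)=1$ if $P_b$ is a half of $\sigma_j$, and $a_\sigma(b)=j$ otherwise. The family consists of the distributions obtained from the tensors $\mathcal T_{a_\sigma}$ as in Section 5.1. These tensors differ only in signs and are isospectral by Lemma 3. The distributions thus have a common input distribution and isospectral data tensors.

**Item 1.** Arrange the groups consecutively, with each half of $\sigma_j$ consecutive. Canonical sets smaller than $c/2$ have $\kappa\le3c^2/16$, and those larger than $c/2$ have $\kappa=0$. By (2) and Lemma 3, all slices have rank at most $q^{s^*}$ under these sets. Under canonical sets of size $c/2$, the slices with $f\ne1$ have rank $q^{s^*}$. Deleting slice $1$ therefore gives an element of $\mathbb T_R$, with error $1/n=c/N$.

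**Item 2.** Fix any arrangement. Suppose first that one of its canonical sets $K$ of size $c/2$ meets two groups. Then
$$\kappa(K)=\frac{c^2}2-\sum_j|K\cap G_j|^2>\frac{c^2}4.$$
By (2) and Lemma 3, every slice is flat of rank at least $q^{s^*+1}$ under $K$. Lemma 2 gives error at least $1-n/q\ge1-\eta$ for every $\sigma$.

Otherwise, the canonical sets of size $c/2$ define a splitting $\sigma'$. Whenever $\sigma'_j\ne\sigma_j$, slice $j$ is flat of rank $q^{s^*+1}$ under either half of $\sigma'_j$. Lemma 2 gives error at least
$$(1-\eta)\cdot\frac{\#\{j:\sigma'_j\ne\sigma_j\}}n.$$
For uniform $\sigma$, each equality $\sigma_j=\sigma'_j$ has probability $2/\binom c{c/2}$. Averaging completes the proof. ∎
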